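# Recovering the Power Lost to the Winner's Curse: Exact Windowed Update Audits After Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An update audit decides whether a child model improves on a parent chosen on the same validation panel. Chen and Li proved that the exact McNemar gate controls false upgrades conditional on the winner, provided that the parent maximizes the binary score and the child is preassigned. Their gate can lose all its power to selection drag, and it can be invalid if either proviso is dropped.

We construct a deterministic *windowed gate* from the same scores. It is conditionally valid in finite samples after every known selection rule that ignores item order, including adaptive choice of the child. In Chen and Li's setting it accepts whenever their gate does. In that setting, with $m$ discordant items and winner probability $\pi$, it loses at most $\widetilde O(\{K_{\rm eff}\log(e/\pi)\}^{1/2}m^{-1/4})$ power relative to an oracle of conditional size exactly $\alpha$, outside a sparse set of discordance counts. Here $K_{\rm eff}$ is at most the number of competitors. The resulting threshold $\log(1/\pi)\approx\sqrt m$ is sharp up to logarithms. The gate is also locally asymptotically most powerful among calibrated audits.

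## 1 Introduction

Post-training pipelines for language models repeat one decision. Several candidates are scored on a validation panel, one is kept as the parent, and a child trained from it must earn deployment. The parent's scores are already paid for, so reusing them yields up to twice as many pairs as a fresh audit of equal cost.

Chen and Li [5, Theorem 3.3] showed that this reuse can be safe. Suppose the rows are iid and binary, the parent $J$ has the maximum score, and the children are assigned before the panel is read. Then the exact one-sided McNemar gate $A^H$ satisfies
$$
\Pr(A^H=1\mid J=j)\le\alpha\qquad\text{whenever the gain }\Delta_j\le0, \tag{1}
$$
however the candidates are correlated. The parent's lucky scores count against the child, an effect they call selection drag.

This theorem has two limitations. Drag wastes power: in one of their simulation settings, power falls from about 53% with one candidate to as little as 26% with ten. Also, (1) can fail if the child is chosen on the panel or the parent is chosen by another metric [5, Appendix A.8].

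Correcting for selection meets three obstacles. First, the correction depends on the unknown joint law of all candidates. Second, conditional validity must cover arbitrarily improbable winners, and given such a winner the panel need not resemble the population. Third, spending error probability on estimation would ordinarily forfeit some upgrades that $A^H$ accepts.

We embed the panel in a path of panels along which regressions are replaced by repairs. Given the path, selection confines a binomial count to a window. We bound that window by comparing selected panels with one another, which needs no comparison with the population. The bound is paid for with the error probability that the discrete McNemar test leaves unused.

Our contributions are as follows.

- **Exact validity after general selection.** Theorem 3.2 removes the maximum-score and preassignment assumptions and permits repeated audits on one panel.
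- **Pathwise dominance.** Under the assumptions of (1), the new gate accepts whenever $A^H$ does (Theorem 3.3). These two theorems imply (1). The power gain can be arbitrarily close to one (Proposition 4.1).
- **Removal of drag, with a sharp threshold.** Theorem 3.4 is a finite-sample oracle inequality under arbitrary candidate dependence. Proposition 3.5 shows that no valid gate can handle substantially rarer winners.
- **Local optimality.** Theorem 3.6 shows that the gate attains the power envelope of calibrated audits.

Section 2 derives the window, Section 3 states the guarantees, and Section 4 gives examples. Appendix A contains the proofs.

### 1.1 Related Work

The closest work is Chen and Li [5]. We use their observation that replacing a repair by a regression cannot unseat the winner.

Our window is a discrete counterpart of the Gaussian polyhedral lemma of Lee et al. [9]. Optimality of the Gaussian test is due to Fithian, Sun and Taylor [6] and Andrews, Kitagawa and McCloskey [1], and we apply their argument in the limit experiment. The non-Gaussian guarantees in [1, 15] are asymptotic. So are those in [2, 11], which also randomize selection or withhold data. Finite-sample results for discrete data include rank verification in exponential families [8], selectively dominant $p$-values with a known selection function [13], and tests for tree splits [10]. Here the selection probability given the test statistic depends on an unknown law.

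Sun et al. [14] control false promotions on a reused benchmark by dividing the error budget among all decision histories. That guarantee is unconditional. Ours conditions on the realized history and has no such division. Reserving a small error budget for a nuisance bound is the idea of Berger and Boos [3].

## 2 Problem Formulation and the Selection Window

### 2.1 Selection events and paired audits

All probabilities are conditional on the training information, including any randomness used by the pipeline. The pipeline reads $n$ iid items and outputs a transcript that determines a parent and a child.

Fix a transcript of positive probability. It specifies the models to be scored, so each item yields a row $z$ in a known finite set $\mathcal Z$. A row contains the binary audit scores $P(z),C(z)$ and any other recorded scores. We regard the panel $S$ as a multiset of rows. **Our only assumption on selection is that the transcript occurs exactly when $S\in E$, for a known set $E$ of multisets.** The audit may also use $n_F\ge0$ independent fresh pairs from the same law.

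Put $X=C-P$. A row is a *repair*, *regression* or *tie* if $X=1,-1$ or $0$. Write
$$
\Delta=\mathbb EX,\qquad d=\Pr(X\ne0),\qquad \theta=\Pr(X=1\mid X\ne0),
$$
and let $\mu_\pm$ be the row law given $X=\pm1$. The panel has $b$ repairs and $c$ regressions, with $m=b+c$. The fresh pairs have $b_F$ repairs among $m_F$ discordances. Set $Y=b+b_F$ and $M=m+m_F$.

Fix $\alpha\in(0,1/2)$. Let $T_M(y)=\Pr\{\mathrm{Bin}(M,1/2)\ge y\}$, and let $a_M$ be the largest value of $T_M$ not exceeding $\alpha$. Chen and Li's gate is $A^H=\mathbf 1\{T_M(Y)\le\alpha\}$.

For each transcript, fix $D\ge1$ *features* $g_k:\mathcal Z\to[-1,1]$, and put $G_k(S)=\sum_{z\in S}g_k(z)$. Their choice affects only power. The setting of (1), which we call the *max-score setting*, has $K\ge2$ parents, $(P,C)=(P_j,C_j)$, and
$$
g_k=P_j-P_k\quad(k\ne j),\qquad E=\{J=j\}=\{G_k\ge\mathbf 1\{k<j\}\text{ for all }k\ne j\}.
$$

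### 2.2 Selection truncates a binomial count

Suppose $0<\theta<1$ and condition on $(m,m_F)$. Independently draw $n-m$ tie rows, a list $Z_1^+,\dots,Z_m^+$ iid from $\mu_+$, and a list $Z_1^-,\dots,Z_m^-$ iid from $\mu_-$. Define
$$
S_u=\text{ties}+\{Z_1^+,\dots,Z_u^+\}+\{Z_1^-,\dots,Z_{m-u}^-\},\qquad 0\le u\le m.
$$
For an independent $b\sim\mathrm{Bin}(m,\theta)$, the multiset $S_b$ has the law of the panel, so we take $S=S_b$.

When $S\in E$, let the *window* $[L,U]$ be the maximal integer interval containing $b$ on which $S_u\in E$. Let $\mathcal F$ be generated by the ties, both lists and the window. Write $\Pr_E$ for probability given $S\in E$ and $(m,m_F)$, and $f_\theta$ for the $\mathrm{Bin}(m,\theta)$ mass function.

**Proposition 2.1 (Selection window).** Under $\Pr_E$ and given $\mathcal F$, the count $b$ has mass function
$$
\rho(u)=f_\theta(u)\Big/\sum_{i=L}^Uf_\theta(i),\qquad L\le u\le U,
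$$
and $b_F\sim\mathrm{Bin}(m_F,\theta)$ is independent of it. In the max-score setting, $L=0$.

For independent $N_1\sim\mathrm{Bin}(m,\theta)$ and $N_2\sim\mathrm{Bin}(m_F,\theta)$, define
$$
p_\theta(y;l,u)=\Pr(N_1+N_2\ge y\mid l\le N_1\le u),\qquad p=p_{1/2}.
$$
By likelihood-ratio ordering, this is nondecreasing in each of $l,u,\theta$.

Let the *oracle* $A^\circ$ be the randomized upper-tail test of size $\alpha$ based on $p(\cdot\,;L,U)$. It has conditional size exactly $\alpha$ and is uniformly most powerful in the conditional experiment. It cannot be run, because the window depends on unobserved rows.

## 3 Exact Windowed Certification and Its Power

### 3.1 An exact gate for general selection

If $M=0$, retain the parent. Otherwise put
$$
\delta=\min\{\alpha-a_M,\ \alpha/M\},\qquad \kappa=\frac{\delta}{4M},\qquad \ell=\log\frac{4D}{\kappa^2}.
$$
When $b,c\ge1$, let $\widehat\gamma_k$ be the panel mean of $g_k$ over repairs minus its mean over regressions. Let $\widehat v_k$ be the sum of the two corresponding means of $|g_k|$.

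For $1\le r\le c$, let $\mathcal N_r$ consist of the panels $S'$ obtained from $S$ by replacing $r$ regressions with any $r$ repair rows from $\mathcal Z$. For $-b\le r\le-1$, replace $|r|$ repairs with regressions instead. If $\delta>0$ and $|r|\le\min(b,c)$, keep only the panels satisfying
$$
|G_k(S')-G_k(S)-r\widehat\gamma_k|\le\omega_k(r):=6\sqrt{|r|\widehat v_k\ell}+10\ell\quad\text{for all }k. \tag{2}
$$

**Definition 3.1 (Windowed gate).** Set
$$
\begin{aligned}
\widehat L&=b-\max\{0\le r\le b:\ \mathcal N_{-s}\subseteq E\text{ for }1\le s\le r\},\\
\widehat U&=b+\max\{0\le r\le c:\ \mathcal N_s\cap E\ne\varnothing\text{ for }1\le s\le r\},\\
A^*&=\mathbf 1\{p(Y;\widehat L,\widehat U)\le\alpha-\delta\}.
\end{aligned}
$$

Both endpoints are designed to err upward, which is the conservative direction.

**Theorem 3.2 (Exact validity after general selection).** For all sample sizes, features, selection events $E$ and row laws with $\Delta\le0$,
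$$
\Pr(A^*=1\mid S\in E,\ m,\ m_F)\le\alpha .
$$
In particular, $\Pr(A^*=1\mid S\in E)\le\alpha$.

**Theorem 3.3 (Pathwise dominance).** In the max-score setting, $A^*\ge A^H$ on every data set.

Both proofs are in Appendix A.2. Theorem 3.2 covers choosing the best of several children, merging top-ranked parents, and selecting by another recorded metric.

It also covers repeated deployment. The verdict does not depend on panel order, so it may enter the next round's transcript, with earlier fresh items counted as training information. Auditing round $t$ at level $\alpha_t$ therefore bounds the probability of any false upgrade by $\sum_t\alpha_t$.

Enlarging either endpoint preserves validity. In the max-score setting with $\delta>0$, one may take $\widehat U=b+r-1$ for the first $r\le\min(b,c)$ at which some competitor has
$$
G_k(S)+r\widehat\gamma_k+\omega_k(r)<\mathbf 1\{k<j\},
$$
and $\widehat U=m$ if there is none. This takes $O(Kn)$ operations, and all the theorems in this section hold for it by the same proofs.

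### 3.2 Removing selection drag

In the max-score setting, let $\nu=\mu_++\mu_-$, $\mathcal V_k=\{z:P_k(z)\ne P_j(z)\}$ and $v_k=\nu(\mathcal V_k)$. Define the effective number of competitors by
$$
K_{\rm eff}=\int\max_{k:v_k>0}\frac{\mathbf 1_{\mathcal V_k}}{v_k}\,d\nu\ \le\ \min\Big\{K-1,\ \frac{2}{\min_{k:v_k>0}v_k}\Big\}.
$$
If every $v_k$ vanishes, set $K_{\rm eff}=1$. Thus $K_{\rm eff}\ge1$ always. The symbol $\lesssim$ hides a universal constant.

**Theorem 3.4 (Oracle inequality).** In the max-score setting, suppose $1/2\le\theta<1$, $m\ge1$ and $\delta>0$. With $\pi=\Pr(J=j\mid m)$,
$$
\Pr\nolimits_E(A^\circ=1,\ A^*=0)\lesssim\frac\varepsilon\alpha,\qquad
\varepsilon=\left\{\frac{K_{\rm eff}\,\ell^{3/2}\log(e/\pi)}{\sqrt m}\right\}^{1/2}.
$$
Consequently, at $\Delta_j=0$,
$$
\alpha-O(\varepsilon/\alpha)\le\Pr\nolimits_E(A^*=1)\le\alpha .
$$

Appendix A.3 gives the proof. No covariance condition is imposed, and competitors may be exact or near copies of the winner.

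Call $M$ *exceptional* if $\alpha-a_M<M^{-2}$. Such values are sparse (Lemma A.2), and at all others $\ell=O(\log(KM/\alpha))$. For nonexceptional $M\le m^{O(1)}$, the bound vanishes in both of the following regimes:

- $K$ is fixed and $\log(1/\pi)=o(\sqrt m/\log^{3/2}m)$.
- $K_{\rm eff}$ is bounded, $\pi\ge K^{-O(1)}$, and $\log K=o(m^{1/5})$.

The first range is optimal up to its logarithmic factor.

**Proposition 3.5 (Rare winners).** Fix $h>0$. There are two sequences of max-score laws with $K=2$, $n_F=0$, $m=n$, $\Delta_1=0$ and $\log(1/\pi)\le(h+o(1))\sqrt m$ with the following property. No conditionally valid gates $A_n$ satisfy $\Pr_E(A^\circ=1,A_n=0)\to0$ along both.

### 3.3 Local optimality

We next compare $A^*$ with audits that need not use the window. Fix $\mathcal Z$, the features and thresholds $t_k$, and let $E=\{G_k\ge t_k\text{ for all }k\}$. This form includes selecting both parent and child by score.

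Fix a row law $\mathbb P_0$ with
$$
\mathbb E_0X=\mathbb E_0g_k=0,\qquad \mathbb E_0g_k^2>0,\qquad 0<d<1,\qquad \liminf_n\mathbb P_0(S\in E)>0,
$$
and let $n_F/n\to\tau\in[0,\infty)$. A *local law* gives panel and fresh rows densities $1+h/\sqrt n$ and $1+h'/\sqrt n$ relative to $\mathbb P_0$. Here $h,h'$ have mean zero and $\mathbb E_0hX=\mathbb E_0h'X=ad$, so the common gain is $ad/\sqrt n$.

An audit is *calibrated* if its acceptance probability given selection tends to $\alpha$ under every local law with $a=0$.

**Theorem 3.6 (Power envelope).** The gate $A^*$ is calibrated. For every calibrated audit $A_n$ and every local law with $a>0$,
$$
\limsup_n\Pr(A_n=1\mid S\in E)\le\lim_n\Pr(A^*=1\mid S\in E).
$$
In the max-score setting, if some $v_k>0$ under $\mathbb P_0$, the limiting power of $A^H$ is strictly smaller than that of $A^*$ under every such law.

The proof is in Appendix A.4.

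## 4 Worked Examples

### 4.1 A strict improvement with ten discordances

Take $K=2$, $\alpha=1/20$, no fresh pairs, and $(b,c)=(8,2)$. Suppose $P_2$ differs from $P_1$ on both regressions, on two repairs, and nowhere else. The parents tie, so $J=1$.

The McNemar $p$-value is $56/1024>0.05$. Replacing either regression by any repair makes $P_2$ win, so $\widehat U=8$. Also $a_{10}=11/1024$ and $\delta=0.005$. Hence
$$
p(8;0,8)=45/1013<0.045=\alpha-\delta,
$$
and $A^*$ accepts. With Theorems 3.2 and 3.3, this makes $A^H$ inadmissible in this design for every $n\ge10$.

### 4.2 An almost maximal power gap

**Proposition 4.1 (Many candidates).** Fix $\epsilon\in(0,1)$, take $n_F=0$, and put $s_n=\sqrt{\log n/(2n)}$. Let $K=n$ parents have independent fair binary scores. Let their common child be independently correct with probability $1/2+(1-\epsilon)s_n$. Then
$$
\Pr(A^H=1)\to0,\qquad \liminf_n\Pr(A^*=1)\ge1-(1-\alpha)^{1/\epsilon}.
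$$

These probabilities are unconditional, and the lower bound tends to one as $\epsilon\downarrow0$. Appendix A.5 gives the proof.

## 5 Discussion, Limitations, and Conclusion

The windowed gate keeps the conditional guarantee (1), keeps every upgrade certified under it, and extends the guarantee to adaptive pipelines. It needs no model calls beyond the full budget of $A^H$, because the competitors' scores are cached.

The results still require iid items, binary audit scores and a known selection rule. Computing the endpoints may be expensive for a general rule. The constants in (2) are not optimized. With a few hundred items, gains should be expected mainly when the winner's lead is very small, as in Section 4.1. We report no experiments.

Theorem 3.6 concerns calibrated audits, and when fresh pairs are present it allows them their own nuisance parameters. We do not claim that reuse always beats a wholly fresh audit. Finally, Chen and Li's early acceptance certificates carry over by Theorem 3.3, but their early rejection certificates do not.

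## Appendix A: Complete Theoretical Arguments

| Result | Proof | Main ingredient |
|---|---|---|
| Proposition 2.1 | A.1 | Independence of the path and the count |
| Theorems 3.2, 3.3 | A.1, A.2 | Exchangeability within selected panels |
| Theorem 3.4 | A.3 | A weighted bound on exits from $E$ |
| Theorem 3.6 | A.4 | Gaussian limit and conditional Neyman–Pearson |
| Propositions 3.5, 4.1 | A.5 | Contiguity and binomial tail ratios |

### A.1 The window and its observable bounds

**Proof of Proposition 2.1.** Given the ties and lists, the set $\{u:S_u\in E\}$ splits into maximal intervals. Conditioning on selection and the window says exactly that the independent binomial $b$ lies in one specified interval. The fresh count is unaffected.

In the max-score setting, $g_k\le0$ on repairs and $g_k\ge0$ on regressions. Thus
$$
\text{replacing a repair by any regression preserves membership in }E, \tag{3}
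$$
which gives $L=0$. ∎

We use Bernstein's inequality without replacement, which follows from [7, Theorem 4] and [4, Theorem 2.10]. Suppose a list of numbers in $[-1,1]$ has mean $\bar y$ and mean absolute value $v$. The sum $\Sigma$ of a uniformly random $r$-subset satisfies
$$
|\Sigma-r\bar y|\le\sqrt{2rv\ell}+\ell \tag{4}
$$
with probability at least $1-2e^{-\ell}$.

For $\delta>0$, define the *core* $I=\{u\in[L,U]:\rho(u)\ge\kappa\}$. It is an interval, by log-concavity of $f_\theta$. Note that $\ell>5$.

**Lemma A.1 (Coverage near the core).** Let $\delta>0$ and $0<\theta<1$. There is an event $\Omega$ with $\Pr_E(\Omega^c)\le(2m+1)\kappa$ on which $b\in I$ and $S_u\in\mathcal N_{u-b}$ for every $u\in\{0,\dots,m\}\setminus\{b\}$ within distance one of $I$.

*Proof.* Call $u$ *regular* if (4) holds for every suffix of each list $(Z_1^+,\dots,Z_u^+)$ and $(Z_1^-,\dots,Z_{m-u}^-)$, for each function $g_k$ and $|g_k|$.

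Given the multiset $S$, the two lists at $u=b$ are uniformly ordered. Selection depends only on $S$, so a union bound gives
$$
\mathbb E_E\sum_{u=L}^U\rho(u)\mathbf 1\{u\text{ irregular}\}
=\Pr\nolimits_E(b\text{ irregular})\le4Dme^{-\ell}=m\kappa^2.
$$
By Markov's inequality, some core point is irregular with probability at most $m\kappa$. Also $\Pr_E(b\notin I)\le(m+1)\kappa$. Let $\Omega$ exclude these two events.

Work on $\Omega$. The panel $S_u$ arises from $S$ by the required replacements, so only (2) needs checking. Take $u=b+r\in I$ with $1\le r\le\min(b,c)$. Negative $r$ is symmetric. Fix $k$, and write $\bar g^\pm$ and $\widehat v^\pm$ for the observed means of $g_k$ and $|g_k|$ on repairs and regressions.

By regularity of $b$, the sum over the deleted regressions is within $\sqrt{2r\widehat v^-\ell}+\ell$ of $r\bar g^-$.

For the inserted repairs, let $v$ be the mean of $|g_k|$ over $Z_1^+,\dots,Z_u^+$. Regularity of $u$ gives
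$$
uv-b\widehat v^+\le rv+\sqrt{2rv\ell}+\ell\le\tfrac32rv+2\ell.
$$
Since $r\le u/2$, this implies $rv\le4r\widehat v^++4\ell$. Let $\Sigma$ be the inserted sum of $g_k$, and $\bar y$ its mean over all $u$ repairs. Then $\Sigma-r\bar y=(b/u)(\Sigma-r\bar g^+)$, so
$$
|\Sigma-r\bar g^+|\le2(\sqrt{2rv\ell}+\ell)\le\sqrt{32r\widehat v^+\ell}+8\ell.
$$

By Cauchy–Schwarz, the two errors total at most $\sqrt{34r\widehat v_k\ell}+9\ell\le\omega_k(r)-\ell$. At $u=b$ the error is zero. One further replacement changes the error by at most $4<\ell$ and does not decrease $\omega_k$. This covers the neighbors of $I$. ∎

### A.2 Validity and dominance

**Proof of Theorem 3.2.** If $d=0$, $\theta=0$ or $M=0$, the gate never accepts. Otherwise $0<\theta\le1/2$. By Proposition 2.1, $p_\theta(Y;L,U)$ is a valid $p$-value given $\mathcal F$.

If $\delta=0$, restriction (2) is absent and every $S_u$ with $u\ne b$ lies in $\mathcal N_{u-b}$. Hence $\widehat L\ge L$ and $\widehat U\ge U$. It follows that $p(Y;\widehat L,\widehat U)\ge p_\theta(Y;L,U)$, which proves validity.

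Now let $\delta>0$, work on $\Omega$, and write $I=[l^*,u^*]$. Lemma A.1 gives $\widehat U\ge u^*$. There are two cases at the lower end.

- If $l^*=L$, then $\widehat L\ge L$. Indeed, either $L=0$ or $S_{L-1}\in\mathcal N_{L-1-b}\setminus E$.
- If $l^*>L$, unimodality gives $f_\theta(u)<\kappa\sum_{i=L}^Uf_\theta(i)$ for every $u<l^*$.

Put $l'=\min(\widehat L,L)$, and rescale $f_\theta$ to have mass one on $[L,U]$. In both cases, passing from $[L,U]$ to $[l',u^*]$ removes mass $x$ and adds mass $x'$, with $x+x'\le m\kappa$. Therefore
$$
p(Y;\widehat L,\widehat U)\ge p_\theta(Y;l',u^*)
\ge\frac{p_\theta(Y;L,U)-x}{1+x'}\ge p_\theta(Y;L,U)-m\kappa.
$$
Since $3m+1\le4M$, we conclude that
$$
\Pr\nolimits_E(A^*=1)\le(\alpha-\delta+m\kappa)+(2m+1)\kappa\le\alpha. \qquad∎
$$

**Proof of Theorem 3.3.** By (3), $\widehat L=0$. If $A^H=1$, then $M\ge1$ and
$$
p(Y;0,\widehat U)\le p(Y;0,m)=T_M(Y)\le a_M\le\alpha-\delta. \qquad∎
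$$

### A.3 The oracle inequality

**Proof of Theorem 3.4.** Put $\lambda=\log(e/\pi)$ and $R=\lceil3\sqrt{m\ell}\rceil$. We may assume that $\varepsilon$ is below a small universal constant. Then $m$ is large, $\lambda\le\sqrt m$, and $2R\le m/4$. Here $L=\widehat L=0$ and $\widehat\gamma_k=-\widehat v_k$.

**Step 1: binomial estimates.** The second differences of $\log f_\theta$ satisfy
$$
\log\frac{u(m-u)}{(u+1)(m-u+1)}\le-\frac4{m+2}.
$$
If $u-s,u+s\in I$, then $\kappa^2\le\rho(u-s)\rho(u+s)\le e^{-4s^2/(m+2)}$. Thus $|I|\le\sqrt{(m+2)\ell}+2\le R$.

Let $N\sim\mathrm{Bin}(m,1/2)$ have mass function $f$ and distribution function $F$, and put $\eta=f/F$. Log-concavity makes $\eta$ nonincreasing, and $\theta\ge1/2$ gives $\eta(U)\le\rho(U)$. For $u<m$, telescoping yields
$$
\frac{m-u}2f(u)=\sum_{i>u}\Big(i-\frac m2\Big)f(i)
=F(u)\{1-F(u)\}\{\mathbb E[N\mid N>u]-\mathbb E[N\mid N\le u]\}.
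$$
One of these two tails lies strictly on one side of $m/2$. By symmetry, the last factor is therefore at least $\mathbb E|N-m/2|$. Hölder's inequality with the fourth moment bounds this below by $\sqrt{m/12}$. Hence $1-F(u)\le2\sqrt m\,\eta(u)$.

Also $F(U)/F(u)=\prod_{U<i\le u}\{1-\eta(i)\}$. For $u\ge U$ we obtain
$$
p(y;0,u)-p(y;0,U)\le1-\frac{F(U)}{F(u)}\le\eta(U)\min\{u-U,\ 2\sqrt m\}. \tag{5}
$$

**Step 2: accuracy of the upper endpoint.** Put
$$
w_k=\min\{2\sqrt m,\ 40\sqrt{R\ell/v_k}\}\ge1,
$$
with $w_k=2\sqrt m$ if $v_k=0$. If $w_k<2\sqrt m$, then $v_k>400R\ell/m$.

Before selection, given $b$ with $\min(b,c)\ge m/4$, the variable $\widehat v_k$ is a sum of independent terms in $[0,4/m]$ with total mean $v_k$. Chernoff's bound gives $\Pr(\widehat v_k<v_k/2\mid b)\le e^{-mv_k/32}$. Also $\Pr(b<m/4)\le e^{-m/8}$.

Let $\Omega_1$ be the part of $\Omega$ on which $b\ge m/4$ and, if $c\ge m/4$, every $k$ with $w_k<2\sqrt m$ has $\widehat v_k\ge v_k/2$. Then
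$$
\Pr\nolimits_E(\Omega_1^c)\le(2m+1)\kappa+\pi^{-1}(e^{-m/8}+De^{-12R\ell})\lesssim1/m.
$$

When $U<m$, let $k^*$ be the least index whose constraint fails at $S_{U+1}$. It is $\mathcal F$-measurable. We claim that on $\Omega_1$,
$$
p(Y;0,\widehat U)\le p(Y;0,U)+\zeta,\qquad
\zeta=w_{k^*}\eta(U)\mathbf 1\{U\le3m/4\}+2\sqrt m\,\kappa+e^{-m/8}. \tag{6}
$$
This is immediate if $\widehat U\le U$. If $U>3m/4$, use $1-F(U)\le e^{-m/8}$. If $U\notin I$, use (5) and $\eta(U)<\kappa$. If $w_{k^*}=2\sqrt m$, use (5) directly.

In the remaining case, $\min(b,c)\ge m/4$. Write $k=k^*$ and $r=U+1-b\le R$. Lemma A.1 gives $S_{U+1}\in\mathcal N_r$. Using $\widehat v_k\ge v_k/2$ and $v_k>400R\ell/m$,
$$
s:=\left\lceil\frac{2\omega_k(2R)}{\widehat v_k}\right\rceil
\le24\sqrt{R\ell/v_k}+\frac{40\ell}{v_k}+1\le w_k\le R.
$$
Since $r+s\le2R\le\min(b,c)$, every $S'\in\mathcal N_{r+s}$ obeys
$$
G_k(S')\le G_k(S_{U+1})-s\widehat v_k+2\omega_k(2R)\le G_k(S_{U+1}).
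$$
Thus $\mathcal N_{r+s}\cap E=\varnothing$ and $\widehat U\le U+s\le U+w_k$. Now (5) proves (6).

**Step 3: from $p$-values to power.** On $\Omega_1$, the event $\{A^\circ=1,A^*=0\}$ forces $Y$ into the $\mathcal F$-measurable interval
$$
\mathcal Y=\{y:\ p(y;0,U)>\alpha-\delta-\zeta,\ \ p(y+1;0,U)\le\alpha\}.
$$
Under the window law with $\theta=1/2$, this interval has mass at most $\delta+\zeta+2\sigma$, where $\sigma$ is the largest atom. Since $\max f\le m^{-1/2}$,
$$
\sigma\le\eta(U)\mathbf 1\{U\le m/2\}+2m^{-1/2}\le\zeta+2m^{-1/2}.
$$

The likelihood ratio of $\theta$ to $1/2$ is nondecreasing in $y$, so its value at $y$ is at most $1/p(y;0,U)$. If $\delta+\zeta\le\alpha/2$, it is at most $2/\alpha$ on $\mathcal Y$. Hence
$$
\Pr\nolimits_E(Y\in\mathcal Y\mid\mathcal F)\lesssim(\delta+\zeta+m^{-1/2})/\alpha.
$$
This bound is trivial if $\delta+\zeta>\alpha/2$. Using $\eta(U)\le\rho(U)=\Pr_E(b=U\mid\mathcal F)$, we get
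$$
\Pr\nolimits_E(A^\circ=1,A^*=0)\lesssim\alpha^{-1}\Big(m^{-1/2}+\mathbb E_E\big[w_{k^*}\mathbf 1\{b=U\le3m/4\}\big]\Big). \tag{7}
$$

**Step 4: weighted exits from $E$.** Let $\psi(z)=\max_kw_k\mathbf 1_{\mathcal V_k}(z)$. Then
$$
0\le\psi\le2\sqrt m,\qquad \int\psi^2\,d\nu\le1600R\ell K_{\rm eff}.
$$
If $b=U<m$, the sum $G_{k^*}$ changes when $Z_c^-$ is replaced by $Z_{b+1}^+$. One of these rows lies in $\mathcal V_{k^*}$, so $w_{k^*}\le\psi(Z_{b+1}^+)+\psi(Z_c^-)$.

Define
$$
\chi=\Big(\psi+\int\psi\,d\mu_+\Big)\mathbf 1\{X=-1\}-\frac{1-\theta}\theta\Big(\psi+\int\psi\,d\mu_-\Big)\mathbf 1\{X=1\}.
$$
Under $\mu_\theta=\theta\mu_++(1-\theta)\mu_-$, it has mean zero, $|\chi|\le4\sqrt m$, and variance $V\lesssim R\ell K_{\rm eff}$.

Let $\Xi$ consist of the ties and $m-1$ iid rows from $\mu_\theta$, and let $Z^\pm\sim\mu_\pm$ be independent. Before selection,
$$
\begin{aligned}
&\mathbb E\Big[\frac cm\{\psi(Z_{b+1}^+)+\psi(Z_c^-)\}\mathbf 1\{b<m,\ S_b\in E,\ S_{b+1}\notin E\}\Big]\\
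&\quad=(1-\theta)\,\mathbb E\big[\{\psi(Z^+)+\psi(Z^-)\}\{\mathbf 1_E(\Xi+Z^-)-\mathbf 1_E(\Xi+Z^+)\}\big]\\
&\quad=\frac1m\,\mathbb E\Big[\mathbf 1_E(S)\sum_{z\in S}\chi(z)\Big].
\end{aligned}
$$
The first equality uses (3) and $\frac{m-u}mf_\theta(u)=(1-\theta)\Pr\{\mathrm{Bin}(m-1,\theta)=u\}$. The second uses exchangeability of the discordant rows. Thus the expectation in (7) is at most $(4/m)\,\mathbb E_E\sum_{z\in S}\chi(z)$.

We finish with the standard entropy bound on selection bias, as in [12]. For $0<t\le1/(4\sqrt m)$, Jensen's inequality and $e^x\le1+x+x^2$ on $[-1,1]$ give
$$
\exp\Big(t\,\mathbb E_E\sum\chi\Big)\le\pi^{-1}\mathbb E e^{t\sum\chi}\le e^{\lambda+mt^2V}.
$$
Optimizing in $t$ yields $\mathbb E_E\sum\chi\le2\sqrt{mV\lambda}+4\lambda\sqrt m$. The expectation in (7) is therefore
$$
\lesssim\sqrt{R\ell K_{\rm eff}\lambda/m}+\lambda/\sqrt m\lesssim\varepsilon.
$$
Since $m^{-1/2}\le\varepsilon$, the oracle inequality follows. The size statement follows from Theorem 3.2 and the exact size of $A^\circ$. ∎

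### A.4 Exceptional counts and the power envelope

Write $\Phi,\varphi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)>0$.

**Lemma A.2 (Exceptional counts are sparse).** If $M_n$ has a unimodal law whose largest atom tends to zero, then $\Pr(M_n\text{ is exceptional})\to0$.

*Proof.* Choose $y$ with $T_M(y)=a_M$, and let $q_M$ be the $\mathrm{Bin}(M,1/2)$ mass function. The de Moivre–Laplace theorem gives $(2y-M)/\sqrt M\to z_\alpha$ and $q_M(y)\sim2\varphi(z_\alpha)/\sqrt M$. Also
$$
T_{M+2}(y+1)-T_M(y)=\frac{q_M(y)}4\cdot\frac{2y-M-1}{M-y+1}\sim\frac{z_\alpha\varphi(z_\alpha)}M.
$$

Fix $i\ge1$. If $M$ is large and exceptional, iteration shows that $T_{M+2i}(y+i)$ exceeds $\alpha$ by an amount of order $1/M$. The next tail is smaller by an amount of order $M^{-1/2}$, so $M+2i$ is not exceptional.

Thus, for each $s$, all sufficiently late blocks of $2s$ consecutive integers contain at most two exceptional values. Comparing each block with its neighbor toward the mode gives exceptional probability at most $1/s+o(1)$. Let $s\to\infty$. ∎

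**Proof of Theorem 3.6.** Let $\xi_n$ and $\xi_n'$ be the panel and fresh sums of $X$, divided by $\sqrt n$. Choose a basis of the mean-zero functions orthogonal to $X$ in $L^2(\mathbb P_0)$. Let $N_n$ collect their panel and fresh sums, also divided by $\sqrt n$.

Under $\mathbb P_0$, the triple $(\xi_n,\xi_n',N_n)$ converges to independent Gaussian components $(\xi,\xi',N)$. With $\beta_k=\mathbb E_0g_kX/d$, we have jointly
$$
G(S)/\sqrt n\Rightarrow W+\beta\xi,
$$
where $W$ is a linear function of $N$. Every coordinate of this limit has positive variance. Hence the selection indicator converges to that of $\mathcal E=\{W+\beta\xi>0\}$, an event of positive probability.

*The limit of the gate.* Lemma A.2 gives $\delta>0$ and $\ell=O(\log n)$ with probability tending to one. Moreover $\delta\to0$ and $\widehat\gamma\to2\beta$ in probability. Uniformly over $|r|=O(\sqrt n)$ and $S'\in\mathcal N_r$, restriction (2) therefore gives
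$$
G(S')/\sqrt n=G(S)/\sqrt n+2\beta r/\sqrt n+o_P(1).
$$
These sets $\mathcal N_r$ are nonempty. To see this, delete a random $|r|$-subset of one type and insert copies of a random $|r|$-subset of the other. By (4), the result satisfies (2) with probability at least $1-4De^{-\ell}>0$.

On $\mathcal E$, write $\{x:W+\beta x\ge0\}=[l,u]$, allowing infinite endpoints. All inequalities are strict in the interior, and at least one fails outside. Thus $(2\widehat L-m)/\sqrt n$ and $(2\widehat U-m)/\sqrt n$ converge jointly to $l$ and $u$. By the binomial central limit theorem, $A^*$ converges to
$$
\phi^*=\mathbf 1\{\xi+\xi'>q(N)\},
$$
where $q(N)$ is the upper $\alpha$ quantile of $\xi+\xi'$ given $N$ and $\mathcal E$. In particular,
$$
\mathbb E[(\phi^*-\alpha)\mathbf 1_{\mathcal E}\mid N]=0.
$$

*Comparison with other audits.* The likelihood ratio of a local law converges to a constant multiple of $\exp\{a(\xi+\xi')+\langle s,N\rangle\}$, and every vector $s$ occurs. These ratios have bounded second moments, so expectations pass to the limit. Taking $a=0$ shows that $A^*$ is calibrated.

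Given a calibrated $A_n$, take a subsequence attaining the limsup along which $A_n$ converges jointly with the other variables, to some $\phi\in[0,1]$. Calibration gives $\mathbb E[(\phi-\alpha)\mathbf 1_{\mathcal E}e^{\langle s,N\rangle}]=0$ for all $s$. Uniqueness of Laplace transforms yields $\mathbb E[(\phi-\alpha)\mathbf 1_{\mathcal E}\mid N]=0$. For $a>0$, the threshold form of $\phi^*$ gives
$$
\mathbb E[(\phi^*-\phi)\mathbf 1_{\mathcal E}e^{a(\xi+\xi')}\mid N]
\ge e^{aq(N)}\mathbb E[(\phi^*-\phi)\mathbf 1_{\mathcal E}\mid N]=0.
$$
Multiplying by $e^{\langle s,N\rangle}$, integrating, and dividing by the limiting selection probability proves the envelope.

*Strictness.* In the max-score setting, $\beta_k=-v_k/2$. If some $v_k>0$, then $l=-\infty$ and $u<\infty$. Upper truncation makes the conditional acceptance probability of the limit of $A^H$ strictly less than $\alpha$. That limit is at most $\phi^*$, so they differ with positive probability on $\mathcal E$. The limiting likelihood ratios are positive, so this remains true under every local law. ∎

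### A.5 Rare winners and many candidates

**Proof of Proposition 3.5.** For $t\in\{0,h\}$, let $(P_1,P_2,C_1)$ equal
$$
(1,1,0),\quad(0,0,1),\quad(0,1,1)
$$
with probabilities $1/2$, $1/2-t/\sqrt n$ and $t/\sqrt n$. Then $\Delta_1=0$, and $J=1$ exactly when the third type is absent. Thus $\pi=(1-t/\sqrt n)^n$.

At $t=0$, selection is certain and the oracle is the randomized McNemar test. Suppose $\Pr_E(A^\circ=1,A_n=0)\to0$ there. Validity then forces $\Pr(A_n\ne A^H)\to0$.

At $t=h$, given $J=1$, the rows are iid on the first two types with mean gain $-(h+o(1))/\sqrt n$. This law is contiguous to the one at $t=0$. So $A_n$ has the same limiting acceptance probability as $A^H$, namely $\Phi(-z_\alpha-h)<\alpha$. The oracle accepts with probability exactly $\alpha$, so the loss does not vanish. ∎

**Proof of Proposition 4.1.** Here $d=1/2$ and $\theta=1/2+(1-\epsilon)s_n$. By binomial moderate deviations, the winning accuracy is $1/2+(1+o_P(1))s_n$. Given all parent scores, $m$ is a sum of independent Bernoulli variables with means tending to $1/2$. Thus $m/n\to1/2$, and Lemma A.2 applies conditionally. Consequently,
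$$
b/m=1/2-(\epsilon+o_P(1))s_n=\theta-(1+o_P(1))s_n.
$$
In particular $b<m/2$ with probability tending to one, so $\Pr(A^H=1)\to0$.

Let $F_\vartheta$ be the $\mathrm{Bin}(m,\vartheta)$ distribution function and $\eta_\vartheta=f_\vartheta/F_\vartheta$. Summing successive ratios of binomial masses gives
$$
\eta_\vartheta(u)\sim4(\vartheta-u/m)\qquad\text{when }\vartheta\to1/2\text{ and }m^{-1/2}\ll\vartheta-u/m\ll1.
$$
On $[b,b+\sqrt n]$, therefore, $\eta_\theta\sim4s_n$ and $\eta_{1/2}\sim4\epsilon s_n$, uniformly in probability.

By Proposition 2.1, the variable
$$
Q=F_\theta(b)/F_\theta(U)=\prod_{b<i\le U}\{1-\eta_\theta(i)\}
$$
satisfies $\Pr(Q\le x)\le x$. Since $s_n\sqrt n\to\infty$, this forces $U\le b+\sqrt n$ with probability tending to one. The largest atom of $\rho$ is then $\eta_\theta(U)=o_P(1)$, so $Q$ is asymptotically uniform.

The same product at $\vartheta=1/2$ shows that $p(b;0,U)$ and $p(b+1;0,U)$ both equal $1-Q^\epsilon+o_P(1)$. Hence
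$$
\Pr(A^\circ=1)\to1-(1-\alpha)^{1/\epsilon}.
$$

Finally, every $v_k=1$, so $K_{\rm eff}\le2$. Summing over the $n$ possible winners shows that the realized $\pi$ is below $n^{-2}$ with probability at most $1/n$. Also $\ell=O(\log n)$ with probability tending to one. Averaging Theorem 3.4 over $(J,m)$ gives $\Pr(A^\circ=1,A^*=0)\to0$. ∎
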